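\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Fit}{\mathrm{Fit}}

\begin{document}
\title{A complexity dichotomy for least-squares\\ confirmatory factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
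\maketitle

\begin{abstract}
Chen, Li and Zhang, and then Leeb, determined which designs make the factors of a confirmatory model identifiable. We determine which designs allow the model to be fit by least squares in worst-case polynomial time, when each loading pattern may be shared by any number of items. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, a recursively enumerable class of designs is tractable if and only if its connected components that contain a prescribed zero have boundedly many factors. With the number of factors part of the input, fitting is NP-hard for the bifactor model, for two-view JIVE, and even when only one loading vector has prescribed zeros. Given enough individuals and items per pattern, we also characterize the designs that never have spurious local minima, and those for which a best fit always exists.
\end{abstract}

\section{Introduction}

This paper is about computing the best low-rank approximation of a data matrix when some of the loadings are required to vanish. Let $Y$ be an $N\times J$ matrix that records the responses of $N$ individuals to $J$ items. A confirmatory factor model approximates $Y$ by $\Theta A^T$, where the $K$ columns of $\Theta$ are latent factors and the $K$ columns of $A$ are loadings. A binary design matrix $Q$ prescribes that $A_{jk}=0$ whenever $Q_{jk}=0$. Fitting the model by least squares means solving
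\begin{align}
\label{eq-opt}
\opt(Q,Y)=\inf\big\{\|Y-\Theta A^T\|_F^2 \,:\, A_{jk}=0 \text{ whenever } Q_{jk}=0\big\}.
\end{align}
Apart from a norm bound on the parameters, this is the Gaussian case of the joint maximum likelihood problem of \cite{chen2019}. Particular designs give the bifactor model \cite{holzinger} and the JIVE decomposition of multi-view data into joint and individual parts \cite{lock}.

The effect of $Q$ on identifiability is well understood. It was characterized asymptotically in \cite{chen2019}, and non-asymptotically in \cite{leeb} through a relation between the columns of $Q$ called masking; see \cite{cui} for more recent work. Much less is known about the effect of $Q$ on our ability to compute the fit. With no zeros, \eqref{eq-opt} is solved by the singular value decomposition \cite{eckart}. With zeros, it is usually attacked by alternating minimization. When the supports of both $\Theta$ and $A$ are arbitrary and are part of the input, the problem is NP-hard \cite{le2023}, but that result says nothing about any prescribed family of designs.

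We classify the tractable families, in the setting where each row of $Q$ may be repeated any number of times. The problem splits over the connected components of the design, and a component with no zeros is a principal component problem. Define the width of $Q$ as the largest number of factors in any other component. Families of bounded width can be fit in polynomial time. Our main result is the converse: unless $\mathrm{FPT}=\mathrm{W}[1]$, \emph{no} recursively enumerable family of unbounded width can be fit in polynomial time on all data, even to inverse-polynomial accuracy. Thus no arrangement of the zeros, whether sparse, nested, tree-like or identifiable, yields an efficient extension of the Eckart--Young theorem to large components. For designs with enough items per pattern and enough individuals, we also determine when \eqref{eq-opt} can have spurious local minima and when its infimum can fail to be attained. Both answers are stated in terms of masking.

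Section \ref{sec-model} defines width and the computational problem. Section \ref{sec-main} contains the theorems and their proofs. Section \ref{sec-discussion} relates them to identifiability and to earlier complexity results.

\section{Definitions and model description}
\label{sec-model}

Let $Q\in\{0,1\}^{J\times K}$ have columns $Q_1,\dots,Q_K$. We assume that $Q$ has no zero row or column, since these can be removed. The \emph{pattern} of item $j$ is the set $\{k:Q_{jk}=1\}$. We write $S_1,\dots,S_m$ for the distinct patterns, and call $\{S_1,\dots,S_m\}$ the \emph{pattern family} of $Q$. The $J_v$ columns of $Y$ with pattern $S_v$ form the block $Y_v$. As in \cite{leeb}, $k$ \emph{masks} $l$ if $\supp(Q_k)\subset\supp(Q_l)$.

\begin{definition}
Join two factors when some pattern contains both, and call the connected components of this graph the \emph{components} of $Q$. A component is \emph{simple} if it contains only one pattern. The \emph{width} $w$ is the largest number of factors in a component that is not simple; if all components are simple, $w=0$.
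\end{definition}

The width depends only on the pattern family. It is zero exactly when any two factors that share an item mask each other.

\begin{definition}
The design is \emph{hierarchical} if, of any two factors that share an item, at least one masks the other.
\end{definition}

\begin{definition}
Let $\CC$ be a class of pattern families. An instance of $\Fit(\CC)$ consists of a design $Q$ whose pattern family is in $\CC$, a rational matrix $Y$, and a rational $\varepsilon\in(0,1)$. The task is to compute $\opt(Q,Y)$ with error at most $\varepsilon\|Y\|_F^2$. The \emph{size} $s$ of the instance is the number of bits in $(Q,Y)$.
\end{definition}

\begin{rmk}
The class $\CC$ specifies which patterns occur, while $N$ and the $J_v$ are part of the input. This matches \cite{chen2019}, where $N$ and $J$ grow and each relevant pattern is shared by many items.
\end{rmk}

\begin{rmk}
The hypothesis $\mathrm{FPT}\ne\mathrm{W}[1]$ is the standard one in parameterized complexity. It is equivalent to the following statement \cite{downey}: there is no computable function $g$ such that one can decide in time $g(p)\poly(M)$ whether a graph on $M$ vertices has a clique of size $p$. The clique problem is also NP-complete \cite{karp}.
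\end{rmk}

We write $P_L$ for the orthogonal projector onto a subspace $L$, and $\|\cdot\|$ for the Euclidean or operator norm. Distances between tuples of matrices are measured in the Frobenius norm. For $S\subset\{1,\dots,K\}$, the matrix $\Theta_S$ consists of the columns of $\Theta$ indexed by $S$, and $\R^S$ is the span of the standard basis vectors $e_k$, $k\in S$. The constants in $O(\cdot)$ and $\poly(\cdot)$ never depend on the design.

\section{Main results}
\label{sec-main}

Theorems \ref{thm-dichotomy} and \ref{thm-np} concern the cost of computing the fit. Theorems \ref{thm-local} and \ref{thm-exist} concern the geometry of the loss in \eqref{eq-opt}.

\begin{thm}
\label{thm-dichotomy}
Let $\CC$ be a recursively enumerable class of pattern families.
\begin{enumerate}
\item[(a)] If $\CC$ has bounded width, then $\Fit(\CC)$ can be solved in time polynomial in $s$ and $\log(1/\varepsilon)$.
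\item[(b)] If $\CC$ has unbounded width and $\mathrm{FPT}\ne\mathrm{W}[1]$, then $\Fit(\CC)$ cannot be solved in time $g(K)\poly(s,1/\varepsilon)$ for any computable function $g$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm-np}
Suppose that, given $r$, a member of $\CC$ of width at least $r$ can be constructed in time polynomial in $r$. Then $\Fit(\CC)$ is NP-hard when $\varepsilon$ is written in binary. If the constructed members have patterns of bounded size, it is NP-hard even when $1/\varepsilon$ is an integer written in unary.
\end{thm}

\begin{rmk}
Theorem \ref{thm-np} applies to each of the following classes.
\begin{enumerate}
\item The bifactor designs, with patterns $\{1,k\}$ for $2\le k\le K$.
\item The designs with patterns $\{k\}$ and $\{k,k+1\}$ for all $k$. Here every factor has items of its own, and no factor masks another.
\item The designs with the two patterns $\{1,\dots,r\}$ and $\{r,\dots,2r-1\}$. This is JIVE with two views and joint rank one.
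\item The designs with the two patterns $\{1,\dots,K\}$ and $\{1,\dots,K-1\}$. Here only one column of $A$ has any prescribed zeros.
\end{enumerate}
The statement about unary accuracy applies to the first two.
\end{rmk}

\begin{thm}
\label{thm-local}
Suppose $N\ge K+3$ and $J_v\ge K+3$ for all $v$. Then $w=0$ if and only if, for every $Y$, each local minimizer $(\Theta,A)$ of \eqref{eq-opt} is a global minimizer.
\end{thm}

\begin{thm}
\label{thm-exist}
Suppose $N\ge K$ and $J_v\ge|S_v|$ for all $v$. Then the design is hierarchical if and only if the infimum in \eqref{eq-opt} is attained for every $Y$.
\end{thm}

The main work lies in the lower bounds. The design is not ours to choose, so the hard instance must be carried entirely by $Y$. We show that a wide design contains either many patterns with separate factors, or one large pattern that meets another. We then use each of these configurations to maximize a certain quartic function on the sphere, and this maximum detects cliques.

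\subsection{Technical lemmas}

Suppose $N\ge K$, and let $I\subset\{1,\dots,m\}$. For $\Theta$ of rank $K$, let $P_v(\Theta)$ be the projector onto the column space of $\Theta_{S_v}$. Let $\PP_I$ be the closure of the set of tuples $(P_v(\Theta))_{v\in I}$. This set is compact.

\begin{lem}
\label{lem-projector}
If $Y_v=0$ for $v\notin I$, then
\begin{align}
\label{eq-projector}
\opt(Q,Y)=\|Y\|_F^2-\max_{P\in\PP_I}\sum_{v\in I}\tr(P_vY_vY_v^T).
\end{align}
For $P\in\PP_I$, the ranges $L_v$ of the $P_v$ satisfy
\begin{align}
\label{eq-dims}
\dim L_v=|S_v|,\qquad \dim(L_u\cap L_v)\ge|S_u\cap S_v|.
\end{align}
If $I=\{u,v\}$, every pair of subspaces satisfying \eqref{eq-dims} occurs in $\PP_I$, and has bases $\Theta_{S_u}$ and $\Theta_{S_v}$ for some $\Theta$.
\end{lem}

\begin{proof}
Matrices $\Theta$ of rank $K$ are dense, and for each of them the minimum of the loss over $A$ is $\sum_v\|(I_N-P_v(\Theta))Y_v\|_F^2$. This gives \eqref{eq-projector}. The relations $\tr P_v=|S_v|$ and $\rank(P_u+P_v)\le|S_u\cup S_v|$ pass to limits, which gives \eqref{eq-dims}.

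For the last claim, choose independent vectors $\Theta_k\in L_u\cap L_v$ for $k\in S_u\cap S_v$, extend them to bases of $L_u$ and of $L_v$, and choose any remaining columns arbitrarily. An arbitrarily small perturbation gives $\Theta$ rank $K$, and the two projectors vary continuously.
\end{proof}

The next two lemmas allow us to impose constraints on the $P_v$ by means of penalties.

\begin{lem}
\label{lem-penalty}
Let $\FF\subset\XX$ be non-empty compact sets, and let $f$ be $\kappa$-Lipschitz on $\XX$. Let $h\ge0$ be a continuous function that vanishes on $\FF$ and satisfies $\dist(P,\FF)\le\kappa h(P)^{1/4}$ on $\XX$. If $\lambda\ge\kappa^8/\delta^3$, then
\begin{align*}
\max_\FF f\le\max_\XX(f-\lambda h)\le\max_\FF f+\delta.
\end{align*}
\end{lem}

\begin{proof}
The first inequality is clear. With $t=h(P)^{1/4}$, we have $f(P)-\lambda h(P)\le\max_\FF f+\kappa^2t-\lambda t^4$. The quantity $\kappa^2t-\lambda t^4$ is at most $\delta$ if $t\le\delta/\kappa^2$, and at most $0$ otherwise.
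\end{proof}

For subspaces $W\subset U$ of $\R^N$ and a projector $P$, define
\begin{align*}
h_{W,U}(P)=\tr\big(P_W(I_N-P)\big)+\tr\big((I_N-P_U)P\big).
\end{align*}
This is an affine function of $P$, with values in $[0,N]$. It vanishes when the range of $P$ lies between $W$ and $U$.

\begin{lem}
\label{lem-round}
If $\dim W\le\rank P\le\dim U$, there is a subspace $L$ with $W\subset L\subset U$, $\dim L=\rank P$, and $\|P-P_L\|_F\le3\sqrt{h_{W,U}(P)}$.
\end{lem}

\begin{proof}
Let $E=U\cap W^\perp$, $P'=P_W+P_EPP_E$ and $\Delta=P-P'$. Then $P_E\Delta P_E=0$ and $\|\Delta(I_N-P_E)\|_F^2=h_{W,U}(P)$. Since $\Delta$ is symmetric, $\|\Delta\|_F^2\le2h_{W,U}(P)$. Among projectors with the rank of $P$, one nearest to $P'$ is the projector onto a span $L$ of leading eigenvectors of $P'$. The eigenvalues of $P_EPP_E$ lie in $[0,1]$, so we may take $W\subset L\subset U$. Then $\|P_L-P'\|_F\le\|\Delta\|_F$, and so $\|P-P_L\|_F\le2\|\Delta\|_F$.
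\end{proof}

We now introduce the intermediate problem.

\begin{definition}
A \emph{quartic of order $n$} is a function on the unit sphere of $\R^d$ of the form
\begin{align*}
\Phi(x)=q_0(x)+\sum_{i=1}^n(u_i^Tx)^2\,q_i(x),\qquad q_i(x)=x^TB_ix,
\end{align*}
with rational vectors $u_i$ and rational symmetric matrices $B_i$ such that $0<\|u_i\|\le1$ and $\|B_i\|\le1$. An \emph{encoding} of $\Phi$ with error $\delta\in(0,1)$ consists of $N\ge K$, a set $I$, and an affine function $f(P)=\alpha+\sum_{v\in I}\tr(C_vP_v)$, with $C_v$ symmetric, such that
\begin{align*}
\Big|\max_{\PP_I}f-\max\Phi\Big|\le\delta.
\end{align*}
Its \emph{height} is the largest of $|\alpha|$ and the $\|C_v\|$.
\end{definition}

The dimension $d$ may be much larger than the order $n$, and the next lemma relies on this.

\begin{lem}
\label{lem-clique}
Given a graph with $M$ vertices and at least one edge, and an integer $2\le p\le M$, one can construct in polynomial time a quartic $\Phi$ of order $n=\binom{p+3}{2}$ in dimension $d=O(M^4)$, and a rational $\gamma\ge1/\poly(M)$, with the following property. If the graph has a clique of size $p$, then $\max\Phi=0$; otherwise, $\max\Phi\le-\gamma$.
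\end{lem}

\begin{proof}
Label the vertices $1,\dots,M$. Consider the following conditions on $t\in\R^p$:
\begin{align*}
t_i\in\{1,\dots,M\}\quad(1\le i\le p),\qquad
t_i+Mt_j\in\{a+Mb: a,b\text{ adjacent}\}\quad(i<j).
\end{align*}
Index them by $c$, and write condition $c$ as $\tau_c(t)\in Z_c$, where $\tau_c$ is a linear form and $Z_c$ is a set of integers. The solutions are the ordered cliques of size $p$. Moreover, if every $\tau_c(t)$ is within $\zeta=1/(4M)$ of $Z_c$, then rounding $t$ gives a solution, since $(M+2)\zeta<1$.

Let $x=(y,z)$, where $y=(y_0,\dots,y_{p+1})$ and $z$ has one coordinate $z_{c\beta}$ for each $c$ and each $\beta\in Z_c$. Put $\sigma_c=\sum_\beta z_{c\beta}$ and $\rho=1/(4M^2)$. Let $\Psi(x)$ be the sum of the squares of all the quantities
\begin{align}
\label{eq-residuals}
\|y\|^2-\tfrac12,\qquad y_0^2-\rho^2,\qquad
\big(\tau_c(y_1,\dots,y_p)-\beta y_0\big)z_{c\beta},\qquad
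y_0(\sigma_c-\sigma_{c'}).
\end{align}
The polynomial $\Psi$ is even, and each of its monomials of degree four has degree at least two in $y$. The $n$ squares $(y_i+y_j)^2/4$, $i\le j$, span the quadratic forms in $y$, and on the sphere a constant is a multiple of $\|x\|^2$. Hence dividing $-\Psi$ by a fixed power of $M$ gives a quartic $\Phi$ of order $n$.

Suppose $t$ is a clique. Take $y_0=\rho$ and $y_i=\rho t_i$, and choose $y_{p+1}$ so that $\|y\|^2=1/2$. Give the coordinates $z_{c,\tau_c(t)}$ a common value, with the rest of $z$ zero, so that $\|z\|^2=1/2$. Then $\Psi(x)=0$.

Now suppose there is no clique, and that at a unit vector $x$ all the quantities \eqref{eq-residuals} have modulus at most $\delta\le\rho^2/2$. Then $|y_0|\ge\rho/2$ and $\|z\|^2\ge1/4$. Set $t_i=y_i/y_0$ and $\delta'=2\delta/(\rho\zeta)$. Whenever $|\tau_c(t)-\beta|>\zeta$, we have $|z_{c\beta}|\le\delta'$. For each $c$ this covers all but at most one $\beta$. As there is no clique, for some $c'$ it covers every $\beta$. Thus $|\sigma_{c'}|\le d\delta'$, so $|\sigma_c|\le(d+1)\delta'$ for all $c$, and so $|z_{c\beta}|\le(2d+1)\delta'$ for all $c$ and $\beta$. Since $\|z\|^2\ge1/4$, it follows that $\delta\ge1/\poly(M)$. Therefore $\Psi\ge1/\poly(M)$ on the sphere.
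\end{proof}

\begin{lem}
\label{lem-cases}
If $w\ge5n^2$, then at least one of the following holds.
\begin{enumerate}
\item[(i)] Some component contains factors $k_0,\dots,k_n$ and patterns $S_{v_0},\dots,S_{v_n}$, each of size at least two, such that $k_i\in S_{v_j}$ if and only if $i=j$.
\item[(ii)] Two distinct patterns intersect, and one of them has size at least $2n$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a non-simple component with $w$ factors. Each of its patterns meets another, so if (ii) fails they all have size at most $2n-1$. For each factor $k$ in the component, choose a pattern $S(k)$ of size at least two that contains $k$. Form a graph by joining $k$ to the other members of $S(k)$. Its average degree is at most $4n-4$. By Tur\'an's theorem it has an independent set of size at least $w/(4n-3)\ge n+1$. Take $k_0,\dots,k_n$ from this set, and $S_{v_i}=S(k_i)$.
\end{proof}

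\begin{lem}
\label{lem-many}
In case (i), every quartic of order $n$ has an encoding with error $\delta$, with $N=d+K$ and height at most $\poly(K,m,d,1/\delta)$.
\end{lem}

\begin{proof}
The idea is to force all the factors of the component to collapse onto a single direction $x$. Let $I$ index the patterns of the component, and write $\R^N=E\oplus\R^K$ with $E=\R^d$. For a rational $0<\eta\le1/(2n)$, define $F:\R^K\to E$ by $Fc=\eta\sum_{i=1}^nc_{k_i}u_i$, so that $\|F\|\le1$. For unit vectors $x\in E$, set
\begin{align*}
H_v=\Big\{c\in\R^{S_v}:\sum_kc_k=0\Big\},\qquad
W_v=\{(Fc,c):c\in H_v\},\qquad L_v(x)=W_v+\R x.
\end{align*}
If $\pi=x-P_{W_v}x$, then $\|\pi\|^2\ge1/2$ because $\|F\|\le1$, and
\begin{align}
\label{eq-rank-one}
P_{L_v(x)}=P_{W_v}+\pi\pi^T/\|\pi\|^2.
\end{align}
In particular, $P_{L_v(x)}$ is $O(1)$-Lipschitz in $x$.

Let $\FF$ be the set of tuples $(P_{L_v(x)})_{v\in I}$. For $\tau\ne0$, the vectors $\Theta_k=x+\tau(Fe_k,e_k)$ are independent, and $\Theta_{S_v}$ spans $W_v+\R\Theta_k$ for any $k\in S_v$. Letting $\tau\to0$ shows that $\FF\subset\PP_I$.

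\emph{The penalty.} Define $h(P)=\sum_{v\in I}h_{W_v,W_v+E}(P_v)$, which vanishes on $\FF$. Take $P\in\PP_I$, and put $\theta=3\sqrt{h(P)}$. By Lemma \ref{lem-round}, each $P_v$ is within $\theta$ of $P_{L_v(x_v)}$ for some unit vector $x_v\in E$. We show that the $x_v$ nearly agree up to sign.

Suppose $S_u\cap S_v$ is non-empty. Then $\dim(W_u\cap W_v)=|S_u\cap S_v|-1$. By \eqref{eq-dims}, the ranges of $P_u$ and $P_v$ share a unit vector $\xi$ orthogonal to $W_u\cap W_v$. This vector is within $\theta$ of $ax_u+(Fc,c)$ and of $a'x_v+(Fc',c')$, for some scalars $a,a'$ and some $c\in H_u$, $c'\in H_v$. Hence $\|c-c'\|\le2\theta$, and so the part of $c$ outside $S_u\cap S_v$ has norm at most $2\theta$. Delete this part, and add the sum of its entries to one coordinate in $S_u\cap S_v$. This gives $c''\in H_u\cap H_v$ within $O(\sqrt K\theta)$ of both $c$ and $c'$. With $\omega=(Fc'',c'')\in W_u\cap W_v$, we obtain
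\begin{align*}
\|\xi-ax_u-\omega\|=O(\sqrt K\theta),\qquad\|\xi-a'x_v-\omega\|=O(\sqrt K\theta).
\end{align*}
Taking the inner product with $\xi$ gives $|a|\ge1-O(\sqrt K\theta)$, and subtracting gives $\|ax_u-a'x_v\|=O(\sqrt K\theta)$. Hence $\min_\pm\|x_u\pm x_v\|=O(\sqrt K\theta)$. Any two patterns of the component are linked by a chain of at most $m$ intersecting patterns. Since $h\le mN$, we conclude that
\begin{align*}
\dist(P,\FF)\le\poly(K,m)\sqrt{h(P)}\le\poly(K,m,d)\,h(P)^{1/4}.
\end{align*}

\emph{The objective.} For $1\le i\le n$ and $c\in H_{v_i}$, we have $Fc=\eta c_{k_i}u_i$. The least value of $\|c\|^2$ with $c_{k_i}=1$ is $\nu_i=|S_{v_i}|/(|S_{v_i}|-1)$. Therefore
\begin{align*}
\|P_{W_{v_i}}x\|^2=\max_{0\ne c\in H_{v_i}}\frac{(x^TFc)^2}{\|Fc\|^2+\|c\|^2}=\beta_i(u_i^Tx)^2,
\qquad\beta_i=\frac{\eta^2}{\eta^2\|u_i\|^2+\nu_i}\in[\eta^2/3,\eta^2].
\end{align*}
Also $P_{W_{v_0}}x=0$, because $F$ vanishes on $H_{v_0}$. The map $T(x,c)=x-Fc$ is the identity on $E$ and vanishes on every $W_v$. Set
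\begin{align*}
C_{v_i}=\beta_i^{-1}T^TB_iT\quad(1\le i\le n),\qquad C_{v_0}=T^TB_0T-\sum_{i=1}^nC_{v_i},
\end{align*}
and $f(P)=\sum_{i=0}^n\tr(C_{v_i}P_{v_i})$. By \eqref{eq-rank-one}, the value of $f$ at the point of $\FF$ given by $x$ is
\begin{align*}
q_0(x)+\sum_{i=1}^n\frac{q_i(x)}{\beta_i}\left(\frac1{1-\beta_i(u_i^Tx)^2}-1\right)=\Phi(x)+O(n\eta^2).
\end{align*}
Choose $\eta$ so that the error is at most $\delta/2$. Lemma \ref{lem-penalty}, with $\delta/2$ in place of $\delta$, then gives a polynomially bounded $\lambda$ for which $f-\lambda h$ is the required encoding.
\end{proof}

\begin{lem}
\label{lem-two}
In case (ii), every quartic of order $n$ has an encoding with error $\delta$, with $|I|=2$, $N=K-1+(n+1)d$, and height at most $2^{\poly(n)}\poly(K,d,1/\delta)$.
\end{lem}

\begin{proof}
Call the two patterns $S_1$ and $S_2$, with $|S_1|\le|S_2|$, and let $I=\{1,2\}$. The numbers $a=|S_1\cap S_2|$ and $b=|S_2\setminus S_1|$ are positive, and $a+b\ge2n$. Let $r=1$ if $b\ge n$, and $r=n$ otherwise. In either case $r\le a$ and $n+1-r\le b$.

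\emph{Reduction to nested subspaces.} Choose mutually orthogonal subspaces $E,V_0,V_1,V_2$ of $\R^N$, with respective dimensions
\begin{align*}
n+(n+1)d,\qquad a-r,\qquad|S_1\setminus S_2|,\qquad b-(n+1-r).
\end{align*}
These add up to at most $N$. Put $W_v=V_0\oplus V_v$ for $v=1,2$. Let $\FF$ consist of the pairs $(P_{W_1\oplus X_1},P_{W_2\oplus X_2})$ with $X_1\subset X_2\subset E$, $\dim X_1=r$ and $\dim X_2=n+1$. By Lemma \ref{lem-projector}, $\FF\subset\PP_I$.

Define $h(P)=\sum_{v=1}^2h_{W_v,W_v+E}(P_v)$, and take $P\in\PP_I$. By Lemma \ref{lem-round}, $P_v$ is within $3\sqrt{h(P)}$ of $P_{W_v\oplus X_v}$, for subspaces $X_1,X_2\subset E$ of dimensions $r$ and $n+1$ that need not be nested. By \eqref{eq-dims},
\begin{align*}
a\le\tr(P_1P_2)\le(a-r)+\tr(P_{X_1}P_{X_2})+6\sqrt{Nh(P)}.
\end{align*}
This says that $h_{\{0\},X_2}(P_{X_1})\le6\sqrt{Nh(P)}$. Applying Lemma \ref{lem-round} again, we may move $X_1$ into $X_2$, and we obtain
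\begin{align}
\label{eq-bound-one}
\dist(P,\FF)\le\poly(N)\,h(P)^{1/4}\qquad\text{for }P\in\PP_I.
\end{align}

On $\FF$, one of the projectors $P_{X_1}$ and $P_{X_2}-P_{X_1}$ has rank one and the other has rank $n$. Call them $\xi\xi^T$ and $\Pi$, respectively. Both are affine functions of $P$, since $P_{X_v}=P_v-P_{W_v}$. As $P$ ranges over $\FF$, the vector $\xi$ ranges over the unit sphere of $E$, and $\Pi$ over the projectors onto $n$-dimensional subspaces of $E\cap\xi^\perp$.

\emph{Restricting $\xi$.} For $1\le i\le n$, let $c_i=\frac1{n+1}\sum_{j=0}^n\frac1{i+j}\in[\frac1{2n},1]$. Define symmetric $d\times d$ matrices $D_0,\dots,D_n$ by
\begin{align*}
\sum_{j=0}^nD_j=0,\qquad\sum_{j=0}^n\frac{D_j}{i+j}=c_i^2B_i\quad(1\le i\le n).
\end{align*}
This linear system is non-singular. Indeed, a scalar solution of the homogeneous system gives a rational function $\sum_jD_j/(\mu+j)$ with $n$ zeros whose numerator has degree at most $n-1$. By Cramer's rule, $\|D_j\|\le2^{\poly(n)}$. Take a rational $0<\eta\le1/(4n)$ with $\eta\|D_j\|\le1/(2n+2)$ for all $j$, and let
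\begin{align*}
R_j=\Big(\frac{I_d}{n+1}+\eta D_j\Big)^{1/2},\qquad\text{so that}\quad\sum_{j=0}^nR_j^2=I_d.
\end{align*}
Identify $E$ with $\R^n\oplus(\R^d)^{n+1}$, and define $\iota:\R^d\to E$ and $T:E\to\R^d$ by
\begin{align*}
\iota x=(\eta u_1^Tx,\dots,\eta u_n^Tx,R_0x,\dots,R_nx),\qquad T(y,z_0,\dots,z_n)=\sum_{j=0}^nR_jz_j.
\end{align*}
Then $T\iota=I_d$, and $\|\iota x\|^2=1+O(n\eta^2)$ for unit $x$.

Let $\FF'\subset\FF$ be the set where $\xi\in\iota(\R^d)$, and let $h'=\dist(\xi,\iota(\R^d))^2$, which is linear in $\xi\xi^T$. A rotation of one plane in $E$, through an angle $O(\sqrt{h'})$, moves $\xi$ into $\iota(\R^d)$. Conjugating $P$ by this rotation gives
\begin{align}
\label{eq-bound-two}
\dist(P,\FF')=O\big(\sqrt{h'(P)}\big)=O\big(h'(P)^{1/4}\big)\qquad\text{for }P\in\FF.
\end{align}

\emph{The objective.} On $E$, define
\begin{align*}
C=\operatorname{diag}(1,\dots,n)\oplus\bigoplus_{j=0}^n(-jI_d),\qquad
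C'=T^T\Big(\eta^2\sum_{i=1}^n\frac{u_iu_i^T}{c_i}+\eta^3B_0\Big)T.
\end{align*}
Fix a unit vector $x$, and let $\xi=\iota x/\|\iota x\|$. The maximum of $\tr(\Pi C)$ over $\Pi$ is the sum of the $n$ largest eigenvalues of the compression of $C$ to $E\cap\xi^\perp$. We locate these by the secular equation \cite{golub}: if $\xi^T(\mu-C)^{-1}\xi=0$, then $\mu$ is an eigenvalue of the compression, with eigenvector $(\mu-C)^{-1}\xi$. Writing $y_i=\eta u_i^Tx$, the equation reads
\begin{align*}
\sum_{i=1}^n\frac{y_i^2}{i-\mu}=\varphi(\mu),\qquad\text{where}\quad\varphi(\mu)=\sum_{j=0}^n\frac{\|R_jx\|^2}{\mu+j}.
\end{align*}
By the choice of the $D_j$, we have $\varphi(i)=c_i+\eta c_i^2q_i(x)$. On $[1/2,n]$ we have $\varphi\ge1/(2n)$ and $|\varphi'|\le4$.

Assume first that no $y_i$ vanishes. With $\mu=i-t$, the equation becomes $y_i^2=tG_i(t)$, where
\begin{align*}
G_i(t)=\varphi(i-t)-\sum_{l\ne i}\frac{y_l^2}{l-i+t}.
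\end{align*}
For $0\le t\le1/2$, the last sum has modulus at most $2n\eta^2$, so $G_i(t)\ge1/(4n)$. Hence there is a root $t_i\in(0,4n\eta^2]$. At this root $G_i(t_i)=\varphi(i)+O(n\eta^2)$, and therefore
\begin{align*}
t_i=\frac{y_i^2}{\varphi(i)}+O(n^3\eta^4)=\eta^2\frac{(u_i^Tx)^2}{c_i}-\eta^3(u_i^Tx)^2q_i(x)+O(n^3\eta^4).
\end{align*}
The numbers $i-t_i$ are $n$ distinct positive eigenvalues of the compression. They are the $n$ largest, because $C$ has only $n$ positive eigenvalues. Furthermore,
\begin{align*}
\xi^TC'\xi=\eta^2\sum_{i=1}^n\frac{(u_i^Tx)^2}{c_i}+\eta^3q_0(x)+O(n^3\eta^4).
\end{align*}
Thus the affine function $f=\eta^{-3}\big(\xi^TC'\xi+\tr(\Pi C)-n(n+1)/2\big)$ satisfies
\begin{align}
\label{eq-expansion}
\max_\Pi f=\Phi(x)+O(n^4\eta).
\end{align}
Both $\max_\Pi f$ and $\Phi$ are continuous in $x$, so \eqref{eq-expansion} also holds when some $y_i$ vanishes.

Choose $\eta\ge\delta\,2^{-\poly(n)}$ so that the error in \eqref{eq-expansion} is at most $\delta/3$. Now apply Lemma \ref{lem-penalty} twice, with error $\delta/3$ each time: first to $f$ on $\FF'\subset\FF$, using \eqref{eq-bound-two}, and then to $f-\lambda'h'$ on $\FF\subset\PP_I$, using \eqref{eq-bound-one}. The resulting function $f-\lambda'h'-\lambda h$ is the required encoding.
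\end{proof}

\begin{rmk}
\label{rmk-compute}
Both encodings are explicit. They use only rational matrix arithmetic and the square roots $R_j$, whose condition numbers are bounded. Hence their coefficients can be computed in time polynomial in $K$, $m$, the bit lengths of $\Phi$ and $\delta$, and the number of digits required.
\end{rmk}

\subsection{Proof of Theorem \ref{thm-dichotomy}}
\label{sec-proof-main}

For part (a), we use a theorem of Grigoriev and Pasechnik \cite{grigoriev}. Let $q:\R^a\to\R^b$ be a quadratic map and let $\chi$ be a polynomial of degree $e$ on $\R^b$, both with integer coefficients. Then one can decide whether $\chi(q(z))=0$ has a real solution in time $(ae)^{O(b)}$ times a polynomial in the bit length of the coefficients.

The quantity $\opt(Q,Y)$ is a sum over components, so we may assume there is only one. If it is simple, $\opt(Q,Y)$ is the sum of all but the $K$ largest eigenvalues of $Y^TY$ \cite{eckart}, and this can be approximated in the required time. Otherwise $K\le w$. Append zero columns to $Y$ so that every block has at least $K$ items, which does not change the optimum. Matrices of rank $K$ are now dense among the admissible $A$. Minimizing over $\Theta$ gives
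\begin{align*}
\opt(Q,Y)=\|Y\|_F^2-\sup_{\rank A=K}\tr(G^{-1}H),\qquad G=A^TA,\quad H=A^TY^TYA.
\end{align*}
The supremum exceeds a rational number $t$ if and only if the equation
\begin{align*}
z^2\det(G)\,\big(\tr(\operatorname{adj}(G)H)-t\det(G)\big)=1
\end{align*}
has a real solution in $z$ and the free entries of $A$. The left side is a polynomial of degree $2K+1$ in $K(K+1)+1$ quadratic forms, namely $z^2$ and the entries of $G$ and $H$. Bisection on $t\in[0,\|Y\|_F^2]$ therefore solves the problem in time $(wJ)^{O(w^2)}\poly(s,\log(1/\varepsilon))$.

For part (b), take a graph on $M$ vertices and a clique size $p$. Let $\Phi$, $n$ and $\gamma$ be as in Lemma \ref{lem-clique}. Enumerate $\CC$ until a pattern family of width at least $5n^2$ appears. Its parameters $K$ and $m$ are computable functions of $p$. Lemmas \ref{lem-cases}, \ref{lem-many} and \ref{lem-two} give an encoding $f$ of $\Phi$ with error $\delta=\gamma/20$ and height at most $2^{\poly(p)}\poly(K,m,M)$.

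Let $Q$ repeat each pattern $N$ times. Let $t$ be an integer that exceeds the bound on the height by between one and two. Set $Y_v=(C_v+tI_N)^{1/2}$ for $v\in I$, and $Y_v=0$ otherwise. By \eqref{eq-projector},
\begin{align*}
\max_{\PP_I}f=\alpha+\|Y\|_F^2-t\sum_{v\in I}|S_v|-\opt(Q,Y).
\end{align*}
Now $\sqrt{\opt(Q,Y)}$ is the distance from $Y$ to a fixed set containing $0$, so it is $1$-Lipschitz in $Y$ and at most $\|Y\|_F$. By Remark \ref{rmk-compute}, in time $\poly(K,m,M)$ we can round $\alpha$ and $Y$ to rationals while changing each term on the right by at most $\delta$. Choose $1/\varepsilon=\lceil\|Y\|_F^2/\delta\rceil$, so that
\begin{align}
\label{eq-accuracy}
1/\varepsilon\le2^{\poly(p)}\poly(K,m,M).
\end{align}
A solution of this instance of $\Fit(\CC)$ determines $\max\Phi$ to within $5\delta<\gamma/2$, and so decides whether there is a clique of size $p$. An algorithm with running time $g(K)\poly(s,1/\varepsilon)$ would therefore solve the clique problem in time $g'(p)\poly(M)$ with $g'$ computable. This would give $\mathrm{FPT}=\mathrm{W}[1]$.

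\subsection{Proof of Theorem \ref{thm-np}}

We use the reduction of Section \ref{sec-proof-main}. By hypothesis, a pattern family of width at least $5n^2$ can be constructed in time polynomial in $p\le M$. Hence $K$, $m$ and $\log(1/\varepsilon)$ are polynomially bounded in $M$, and the reduction runs in polynomial time.

If the patterns have bounded size, case (ii) of Lemma \ref{lem-cases} can occur only for bounded $n$. The factor $2^{\poly(p)}$ in \eqref{eq-accuracy} arises only in that case, so $1/\varepsilon$ itself is polynomially bounded in $M$.

\subsection{Proof of Theorem \ref{thm-local}}

If $w=0$, the patterns are disjoint, and the loss is a sum of factorization losses without zero constraints, in separate variables. For such a loss, every local minimizer is global, whatever the data matrix and the number of factors \cite{zhu,le2023}.

If $w>0$, two distinct patterns intersect, so case (ii) of Lemma \ref{lem-cases} holds with $n=1$. Apply the construction of Lemma \ref{lem-two} with $d=2$, so that $N=K+3$, and with
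\begin{align*}
\Phi(x)=x_1^2x_2^2+x_1x_2/10.
\end{align*}
The maxima of $\Phi$ over $\{x_1x_2=0\}$, over $\{x_1x_2\le0\}$, and over the whole circle are $0$, $1/5$ and $3/10$. Let $\psi$ be an affine function on $\PP_I$ that equals $(T\xi)_1(T\xi)_2$ on $\FF$. On $\FF'$ it is a positive multiple of $x_1x_2$.

Consider the maxima of $f-\lambda'h'-\lambda h$ over the three compact sets $\{\psi=0\}$, $\{\psi\le0\}$ and $\PP_I$. Let $\lambda\to\infty$, then $\lambda'\to\infty$, then $\eta\to0$. By compactness, the first two limits restrict each maximization to $\FF$ and then to $\FF'$. By \eqref{eq-expansion}, the three maxima therefore tend to $0$, $1/5$ and $3/10$. Fix parameters for which they are strictly increasing. A maximizer $P$ over $\{\psi\le0\}$ then has $\psi(P)<0$, so it is a local maximizer on $\PP_I$ that is not global.

Define $Y$ from this affine function as in Section \ref{sec-proof-main}. By Lemma \ref{lem-projector}, there is a $\Theta$ such that $\Theta_{S_1}$ and $\Theta_{S_2}$ are bases for the ranges of $P_1$ and $P_2$. Let $A$ be optimal for $\Theta$. The two projectors depend continuously on the factors near $\Theta$, so $(\Theta,A)$ is a local minimizer that is not global. It remains so when zero rows or columns are appended to $Y$, with corresponding zero rows in $\Theta$ or $A$. This covers all larger $N$ and $J_v$.

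\subsection{Proof of Theorem \ref{thm-exist}}

Suppose the design is hierarchical, and order the factors by decreasing size of support. An earlier factor that shares an item with $k$ lies in every pattern containing $k$. Hence the set of predecessors of $k$ within a pattern is the same for all patterns containing $k$. Given $\Theta$ of rank $K$, we may therefore run Gram--Schmidt in all patterns simultaneously, without changing any $P_v(\Theta)$. So the infimum may be taken over the $\Theta$ for which every $\Theta_{S_v}$ has orthonormal columns. This set is compact, and on it the optimal loadings $Y_v^T\Theta_{S_v}$ are continuous. The infimum is therefore attained.

If the design is not hierarchical, there are factors $k$ and $l$ and patterns $S_1,S_2,S_3$ that meet $\{k,l\}$ in $\{k\}$, $\{l\}$ and $\{k,l\}$, respectively. Take $\Theta_i=e_i$ for $i\ne l$, and $\Theta_l=e_k+\tau e_l$. As $\tau\to0$, the column space of $\Theta_{S_v}$ tends to a coordinate subspace $L_v$. It equals $\R^{S_v}$, except that $e_l$ is replaced by $e_k$ when $S_v$ contains $l$ but not $k$. Choose $Y_v$ with column space $L_v$. Then $\opt(Q,Y)=0$, and $Y$ has rank $K$ because $e_l\in L_3$. If $Y=\Theta A^T$ for an admissible pair, then $\Theta$ has rank $K$ and $\Theta_{S_v}$ spans $L_v$. This forces $\dim(L_1\cap L_2)=|S_1\cap S_2|$. But that dimension is $|S_1\cap S_2|+1$, so the infimum is not attained.

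\section{Discussion}
\label{sec-discussion}

\subsection{Identifiability}

By \cite{leeb}, under its rank assumptions all the factors are identifiable exactly when no factor masks another. A hierarchical design with no masking has every item loading on a single factor. So, under the size conditions of Theorems \ref{thm-local} and \ref{thm-exist}, every fully identifiable design with a cross-loading has spurious local minima for some data, and has no best fit for other data.

Spurious local minima can also occur when $Y$ fits an identifiable model exactly. Take $N=K=4$, patterns $\{i\}$ and $\{i,4\}$ for $i=1,2,3$, and true factors
\begin{align*}
\Theta_1^*=(1,1,\eta,0),\qquad\Theta_2^*=(1,1,-\eta,0),\qquad\Theta_3^*=e_4,\qquad\Theta_4^*=e_1.
\end{align*}
Give pattern $\{i\}$ the single item $\sqrt\lambda\,\Theta_i^*$. Give pattern $\{i,4\}$ the two items $\Theta_i^*$ and $\sqrt{\omega_i}\,\Theta_4^*$, where $\omega_1=\omega_2=\eta^{-2}$ and $\omega_3=50$. The assumptions of \cite{leeb} hold, and there is no masking.

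Fix $\Theta_i=\Theta_i^*$ for $i\le3$, and let $\Theta_4=(t,1,\eta z_1,\eta z_2)$ with $0\le t\le3/4$ and $\|z\|\le1$. After minimizing over $A$, the loss is
\begin{align*}
\sum_{i=1}^3\omega_i\frac{\|e_1\wedge\Theta_i^*\wedge\Theta_4\|^2}{\|\Theta_i^*\wedge\Theta_4\|^2}
\;\longrightarrow\;\frac{2(1+\|z\|^2)}{(1-t)^2}+\frac{50}{1+t^2},
\end{align*}
uniformly as $\eta\to0$. At $z=0$, the limit equals $52$, $48$ and $64$ for $t=0$, $1/2$ and $3/4$. Hence, for a small fixed $\eta$, all minimizers over the region are interior and have positive loss. Now let the directions of $\Theta_1,\Theta_2,\Theta_3$ also vary, in small closed neighborhoods of the true ones. As $\lambda\to\infty$, the minimizers approach those just found. For large $\lambda$ they are therefore local minimizers of \eqref{eq-opt} with positive loss, although $\opt(Q,Y)=0$.

\subsection{Earlier complexity results}

The closest work is that of Le, Riccietti and Gribonval \cite{le2023}. They give a sufficient condition for tractability and for the absence of spurious local minima, which includes the case $w=0$. They also prove NP-hardness with support constraints on both factors, by a reduction from low-rank approximation with missing data \cite{gillis}. Their reduction writes the pattern of missing entries into the supports. Ours accepts any sufficiently wide pattern family, which is what makes a classification possible. The existence of minimizers under support constraints is studied in \cite{le2023b}; Theorem \ref{thm-exist} gives a combinatorial answer for constraints on $A$ alone with enough items per pattern. Hardness caused by unknown unique variances is a separate phenomenon, treated in \cite{tuncel}.

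Several ingredients have precedents. Part (a) of Theorem \ref{thm-dichotomy} is a short application of \cite{grigoriev}, in the spirit of \cite{bienstock}, and the form of the dichotomy follows Grohe's theorem for constraint satisfaction \cite{grohe}. Reductions from cliques are known for biquadratic forms on spheres \cite{ling} and for quadratic functions of a projector \cite{lai}; the objective in \eqref{eq-projector}, by contrast, is linear in the projectors. The collapsing factors in Lemma \ref{lem-many} resemble the degenerate limits familiar from tensor approximation \cite{desilva}.

\subsection{Scope of the lower bounds}

The lower bounds carry over to the marginal Gaussian likelihood with known unit unique variances. Let $\widehat\Sigma=Y^TY/N$ and $\Sigma=I_J+A\Omega A^T$, with $\Omega$ positive semidefinite. If $P$ projects onto the column space of $A$, then $\Sigma^{-1}\succeq I_J-P$, and we may choose $A\Omega A^T=(\tr\widehat\Sigma)P$. Consequently
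\begin{align*}
0\le\inf_{A,\Omega}\big(\log\det\Sigma+\tr(\Sigma^{-1}\widehat\Sigma)\big)-\frac{\opt(Q,Y)}N\le1+K\log(1+\tr\widehat\Sigma).
\end{align*}
Rescaling $Y$ makes the right side smaller than $\varepsilon\tr\widehat\Sigma$.

The lower bounds also have three limitations. First, they concern worst-case data, and do not rule out efficient estimation from data generated by the model. Second, they use repeated patterns. For instance, a lower-triangular $A$ with one item in each restricted pattern has large width, yet imposes no restriction on $\Theta A^T$. Third, the accuracy in Theorem \ref{thm-dichotomy}(b) must be allowed to vary. Replacing each block by its $\lceil K/\varepsilon\rceil$ leading principal components, as in \cite{feldman}, changes the maximum in \eqref{eq-projector} by at most $\varepsilon\|Y\|_F^2$. For fixed $\varepsilon$, this trades the factor $(wJ)^{O(w^2)}$ for a function of $K$ alone.

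\end{document}
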